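# Trapped by parity: When rewarding sensitivity fails to undo feature noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature noise makes the optimal predictor of a random boolean function less sensitive than the function itself. Peters et al. (2026) suggested that a learner biased toward sensitive functions might still recover the noiseless target. Here we ask whether any bias based on sensitivity can do this for a typical target, and we prove that none can. For a random $k$-junta and bitflip rate $p$ with $kp^2\to\infty$, every minimizer of the noisy error plus an arbitrary function of sensitivity has noiseless error $1/2+o(1)$. For a uniformly random function on $n$ bits, the best such penalty achieves noiseless error $\Phi(-(e^{np^2}-1)^{-1/2})+o(1)$, the same as no penalty. We determine the exact limiting tradeoff between noisy accuracy and sensitivity. A linear sensitivity reward has no limiting effect below an explicit critical weight, and above that weight it overwrites the least confident predictions with a parity pattern. The proofs rest on a sharp Gaussian inequality that holds at negative as well as positive correlation. In contrast, rewarding *noise sensitivity* with weight $1/2$ recovers every target, and it is essentially the only regularizer that does.

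## 1 Introduction

A model trained on noisy inputs is often evaluated on noiseless ones. Peters et al. (2026) call it *noise-robust learning* when such a model finds the function $f$ that generated its labels. They showed that transformers usually fail at this task for random boolean functions. Their explanation is that the optimal predictor $f_N^*$ for noisy data is typically less sensitive than $f$, while transformers prefer functions of low sensitivity.

This explanation suggests a remedy, which is to reward sensitivity. Peters et al. demonstrated it on a specially selected target. They cautioned that it may fail in general, and raised the possibility that a model biased toward sensitive functions could succeed where transformers do not. We ask: *what does a learner with a sensitivity bias learn from a typical target, and is the result any closer to that target?*

We answer this question for a learner with unlimited data, unlimited capacity and exact optimization. Our main finding is that the learner gains nothing, even if it is told the sensitivity of $f$. The cheapest way to raise the sensitivity of $f_N^*$ is to replace its least confident predictions by parity, and this restores no information about $f$.

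**Our contributions.** (i) We prove that no penalty depending only on sensitivity improves the limiting noiseless error for random targets, and we compute that error (Theorem 1). (ii) We determine the limiting set of all achievable pairs of sensitivity and noisy accuracy (Theorem 2), using a sharp Gaussian inequality (Proposition 3). (iii) We describe the minimizers under a linear sensitivity reward and locate their phase transition (Theorem 4). (iv) We characterize the regularizers that succeed for every target (Proposition 5).

### 1.1 Prior work

**Optimal prediction from noisy features:** Weinberger & Shayevitz (2019) studied when $f=f_N^*$, and showed that this is already rare at $p=c/n$ for $c>1$. The closest result to ours is Proposition 2 of Peters et al. (2026), which computes the average sensitivity of $f_N^*$ for random $f$ from a two-point central limit theorem. We extend that limit theorem, and their formula is the apex of the region in Theorem 2. The new difficulty is to control all predictors at once, including those that depend on $f$ in arbitrary ways. Bshouty et al. (2003) gave Fourier algorithms for learning under known attribute noise.

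**Regularizing the simplicity bias:** The preference of transformers for low sensitivity was studied by Bhattamishra et al. (2023) and Hahn & Rofin (2024). Gorji et al. (2023) counteract low-degree bias with a spectral regularizer. Haris et al. (2026) define a noise stability regularizer with either sign, and use the stabilizing sign to speed up training. Proposition 5 concerns the opposite sign. The identity behind it is the standard one for kernel scoring rules (Gneiting & Raftery, 2007).

**Gaussian noise stability and minimum cuts:** Borell (1985) proved that at positive correlation, halfspaces minimize Gaussian noise sensitivity among sets of a given measure. Eldan (2015) estimated the deficit in terms of the barycenter. We need an inequality at a given barycenter and negative correlation, which we have not found in the literature. Our proof uses two classical devices: changing signs on one side of a bipartite graph, and certifying a minimum cut by a flow (see Picard & Ratliff, 1975). Lemma 7 is an asymptotic analogue of reducing a linear program along an equitable partition (Grohe et al., 2014).

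## 2 Background

Bits take values in $\{\pm1\}$, and $\operatorname{sign}(0)=1$. Let $X$ be uniform on $\{\pm1\}^n$, and obtain $Z$ by flipping each bit of $X$ independently with probability $p\in(0,1/2)$. Put $\rho=1-2p$, $T_\rho f(x)=\mathbb E[f(Z)\mid X=x]$ and $\langle f,g\rangle=\mathbb E[f(X)g(X)]$. The *noisy error* of a boolean predictor $g$ is
$$\operatorname{err}_f(g)=\Pr(g(Z)\ne f(X))=\tfrac12-\tfrac12\langle g,T_\rho f\rangle .$$
It is minimized by $f_N^*=\operatorname{sign}(T_\rho f)$. The *noiseless error* is $\operatorname{dist}(f,g)=\Pr(g(X)\neq f(X))$. The *sensitivity* and *noise sensitivity* of $g$ are
$$\mathrm I[g]=\sum_{i=1}^n\Pr(g(X)\ne g(X^{\oplus i})),\qquad \mathrm{NS}_p[g]=\Pr(g(X)\ne g(Z)),$$
where $X^{\oplus i}$ is $X$ with bit $i$ flipped. We write $\chi(x)=x_1\cdots x_n$ for parity and $\Phi$ for the standard normal distribution function.

A *random $k$-junta* is a uniformly random boolean function of the first $k$ bits. Limits are taken as $k\to\infty$, and they hold in probability over $f$. Both $n\ge k$ and $p$ may depend on $k$, with $p$ bounded away from $1/2$. We normalize the conditional mean of the label to have unit variance:
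$$h=T_\rho f/\sigma,\qquad \sigma^2=\big((1+\rho^2)/2\big)^k .$$

A learner with a *sensitivity bias* minimizes $\operatorname{err}_f(g)+\Psi(\mathrm I[g])$ over all boolean $g$. The penalty $\Psi$ is arbitrary and may depend on $f$. Examples include the reward $-\lambda \mathrm I[g]$ and the hard constraint $\mathrm I[g]=\mathrm I[f]$. Call $g$ *efficient* if it has the least noisy error among predictors with exactly the same sensitivity. Every learner with a sensitivity bias returns an efficient predictor.

## 3 No sensitivity bias helps with random targets

The following theorem covers all choices of $\Psi$ simultaneously. All proofs are in Appendix A.

**Theorem 1.** *Let $f$ be a random $k$-junta.*

*(a) If $kp^2\to\infty$, and in particular if $p$ is fixed, then*
$$\max_{g\text{ efficient}}\left|\operatorname{dist}(f,g)-\tfrac12\right|\to0 .$$

*(b) If $k=n$, then*
$$\min_{g\text{ efficient}}\operatorname{dist}(f,g)=\operatorname{dist}(f,f_N^*)+o(1)=\Phi\!\left(-\frac1{\sqrt{e^{np^2}-1}}\right)+o(1).$$

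For a uniformly random target, then, a sensitivity bias can achieve vanishing noiseless error only when $p=o(n^{-1/2})$. In that regime no bias is needed. At $np^2=1$ the limiting error is at least $0.22$, however the penalty is tuned. The same proof applies to predictors that are efficient only up to an additive $o(\sigma)$ in noisy error.

### 3.1 Noisy accuracy versus sensitivity

To see why the bias fails, we place every predictor in the plane of sensitivity and noisy accuracy. We measure accuracy relative to the optimum by
$$\operatorname{adv}(g)=\frac{1/2-\operatorname{err}_f(g)}{1/2-\operatorname{err}_f(f_N^*)}=\frac{\langle g,h\rangle}{\|h\|_1}\in[-1,1].$$
For $a>0$ and $v\in[0,1]$, define the following reparametrization of Owen's $T$ function:
$$S_a(v)=\frac2\pi\int_0^a\frac{v^{1+u^2}}{1+u^2}\,du .$$
It is strictly increasing in $v$, and $S_a(1)+S_{1/a}(1)=1$. We also define the predictors
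$$g_\tau=\begin{cases}\operatorname{sign}(h+\tau),&-\infty\le\tau\le0,\\ \operatorname{sign}(h+\tau\chi),&0\le\tau\le\infty.\end{cases}$$
They agree with $f_N^*$ where $|h|>|\tau|$. Where $|h|<|\tau|$, they equal a constant or parity.

**Theorem 2.** *Fix $p$ and let $f$ be uniformly random on $n$ bits. The set of pairs $(\mathrm I[g]/n,\operatorname{adv}(g))$, taken over all boolean $g$, converges in Hausdorff distance to*
$$\mathcal R_\rho=\big\{(s,v):\ |v|\le1,\ \ S_\rho(|v|)\le s\le1-S_{1/\rho}(|v|)\big\}.$$
*At $v=e^{-\theta^2/2}$, the lower and upper bounds on $s$ are attained in the limit by $g_{-\theta}$ and $g_\theta$ respectively.*

The two boundaries meet at $v=1$ and $s=\frac2\pi\arctan\rho$, which is the sensitivity of $f_N^*$ found by Peters et al. The target lies at $(1/2,0)$, in the interior of $\mathcal R_\rho$. Efficient predictors lie on the boundary, and a sensitivity bias only moves the learner along it.

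The geometric fact behind both boundaries is that halfspaces are the least noise-sensitive sets with a given barycenter.

**Proposition 3.** *Let $G,G'$ be standard Gaussian vectors in $\mathbb R^d$ with correlation $\kappa\in(-1,1)$, and put $a=\sqrt{(1-\kappa)/(1+\kappa)}$. If $\psi:\mathbb R^d\to\{\pm1\}$ is measurable and $\|\mathbb E[\psi(G)G]\|=\sqrt{2/\pi}\,v$, then*
$$\Pr(\psi(G)\ne\psi(G'))\ge S_a(v),$$
*with equality for halfspaces.*

For $\kappa\ge0$ this follows from Borell's theorem, because halfspaces also have the longest barycenter at a given measure. That argument fails for $\kappa<0$, where halfspaces are the *most* noise-sensitive sets of a given measure. Rewards for sensitivity are governed by this negative case.

## 4 A sensitivity reward sets a parity trap

We now describe what is learned under a linear reward, the population version of the loss term used by Peters et al.

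**Theorem 4.** *Fix $p$ and $\ell>0$, and let $f$ be uniformly random on $n$ bits. Let $g$ be any minimizer of $\operatorname{err}_f(g)-\lambda\mathrm I[g]$, where $\lambda=\ell\sigma/n$. Let $\theta$ be the largest solution of*
$$\theta=2\ell\,\big(2\Phi(\theta/\rho)-1\big),$$
*so that $\theta>0$ exactly when $\ell>\rho\sqrt{\pi/8}$. Put $L=\{x:|h(x)|<\theta\}$. Then:*

1. *The density of $L$ tends to $2\Phi(\theta)-1$, and $\operatorname{adv}(g)\to e^{-\theta^2/2}$.*
2. *Outside $L$, $g$ agrees with $f_N^*$ on all but $o(2^n)$ inputs.*
3. *Inside $L$, $g$ changes sign across all but $o(n2^n)$ edges of the cube.*

When $\theta>0$, a positive fraction of all edges lie inside $L$. Above the critical weight, the learner therefore gives up on the inputs where the noisy label is least predictable, and uses them to collect the reward.

### 4.1 Escaping with noise sensitivity

The noisy distribution does determine $f$, since $T_\rho$ is invertible. A different complexity bias can extract it.

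**Proposition 5.** *Fix any $n$ and $p\in(0,1/2)$, and put $\Delta(f,g)=\frac14\langle f-g,T_\rho(f-g)\rangle$.*

*(a) Every boolean $f$ is the unique minimizer of $\operatorname{err}_f(g)-\frac12\mathrm{NS}_p[g]$.*

*(b) Let $R$ be any real-valued regularizer, and put $E=R+\frac12\mathrm{NS}_p$. Then every $f$ minimizes $\operatorname{err}_f(g)+R(g)$ if and only if $|E(f)-E(g)|\le\Delta(f,g)$ for all $f,g$. In that case,*
$$|E(f)-E(g)|\le(1-p)^n\operatorname{dist}(f,g).$$

So a regularizer that works for all targets must equal $-\frac12\mathrm{NS}_p$, up to an additive constant and an error of at most $(1-p)^n$. Since $\mathrm{NS}_p[g]=p\,\mathrm I[g]+O(n^2p^2)$, the sensitivity reward with $\lambda=p/2$ is the first-order term of this regularizer.

## 5 Discussion

**Limitations:** Our results concern global minimizers of the population classification error. They do not describe gradient descent on a surrogate loss, or a restricted class of models. The theorems are asymptotic and give no rate of convergence. They concern random targets, so they are consistent with the success of a sensitivity reward on a selected target.

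**Future work:** Sensitivity compares inputs at distance one, whereas noise sensitivity typically compares inputs at distance about $pn$. How far apart must a regularizer look to recover a random target approximately? It would also be useful to test the reward in Proposition 5 on transformers. It needs one extra forward pass, and it has no weight to tune once $p$ is known.

### 5.1 Conclusion

For random targets, restoring the sensitivity lost to feature noise brings a predictor no closer to the target, because parity supplies that sensitivity at the least cost. Correcting the noise for every target requires, up to a small error, a reward for noise sensitivity at the true noise rate.

# Appendices

## A Proofs

### A.1 Local statistics of a random target

Put $q=p/(1-p)$, $\alpha_k=(1+q^2)^{-k/2}$ and $r_k=(1-\rho^2)/(1+\rho^2)$. Let $d$ denote Hamming distance on the $k$ relevant bits. Factoring over coordinates gives
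$$h(x)=\alpha_k\sum_{y\in\{\pm1\}^k}q^{d(x,y)}f(y),\qquad \mathbb E_f[h(x)h(y)]=r_k^{d(x,y)}.\tag{1}$$

To prove convergence in probability, it suffices to show that every subsequence has a further subsequence with almost sure convergence. We may therefore assume that $p$ converges, that $\alpha_k\to\alpha$, that $r_k\to r<1$ and that $k/n\to\beta$. In limiting formulas, $\rho$ denotes the limit of $1-2p$. Note that $\alpha^{-2}=\lim e^{kp^2}\in[1,\infty]$, and that $\alpha>0$ forces $r=0$.

For $\alpha\in[0,1]$ and $|\kappa|<1$ with $\alpha\kappa=0$, define the *$(\alpha,\kappa)$ model* as follows. Let $G$ be a standard Gaussian. Given $G$, let $G',G''$ be independent $N(\kappa G,1-\kappa^2)$ variables. Let $\xi,\xi',\xi''$ be uniform signs, independent of each other and of the Gaussians. Put
$$H=\alpha\xi+\sqrt{1-\alpha^2}\,G,\qquad C=(\xi,H),$$
and define $H',C',H'',C''$ likewise. Given $C$, the variables $C'$ and $C''$ are independent and identically distributed.

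Obtain $X'$ and $X''$ from $X$ by flipping one uniformly random relevant bit, chosen independently for each. Put $c(x)=(f(x),h(x))$ and $t(x)=\sum_{i\le k}2^{-i}x_i$. Note that $t(X')-t(X)\to0$ in probability. Call a deterministic sequence of pairs $(f,h)$ *$(\alpha,\kappa)$-typical* if $\|h\|_2\to1$ and
$$\big(\chi(X),t(X),c(X),c(X'),c(X'')\big)\Rightarrow(\epsilon,U,C,C',C'').$$
Here $\epsilon$ is a uniform sign, $U$ is uniform on $[-1,1]$, and $\epsilon$, $U$ and the model are independent.

**Lemma 6.** *For random $k$-juntas, there is a subsequence along which $(f,h)$ is almost surely $(\alpha,r)$-typical.*

*Proof.* Take six distinct points $x_1,\dots,x_6\in\{\pm1\}^k$, depending on $k$, such that $r_k^{d(x_i,x_j)}\to\Sigma_{ij}$. Every coefficient in (1) with $y\ne x$ is at most $\alpha_kq\le q/\sqrt{1+kq^2}\le k^{-1/2}$. Hence
$$h(x_i)=\alpha_kf(x_i)+W_i+O(k^{-1/2}),$$
where $W_i$ collects the terms with $y\notin\{x_1,\dots,x_6\}$. The vector $(W_i)$ is independent of the six labels. Its covariance tends to $\Sigma-\alpha^2\mathrm{Id}$, which equals $(1-\alpha^2)\Sigma$ because $\alpha r=0$. By Lindeberg's theorem, it is asymptotically Gaussian.

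Now take two independent copies of $(X,X',X'')$. With probability tending to one, $X'\ne X''$ in each copy and the copies are at distance at least $k/4$. Along any sequence of such configurations, the two triples of $c$-values converge in law, over random $f$, to independent copies of the $(\alpha,r)$ model. It follows that for bounded continuous $\psi_0,\psi$, the quantity
$$\mathbb E_{X,X',X''}\Big[\psi_0(\chi(X),t(X))\big(\psi(c(X),c(X'),c(X''))-\mathbb E\psi(C,C',C'')\big)\Big]$$
has second moment over $f$ tending to zero. We also have $(\chi(X),t(X))\Rightarrow(\epsilon,U)$.

Finally, $\|h\|_2^2=2^{-k}\sum_{x,y}r_k^{d(x,y)}f(x)f(y)$ has mean $1$ and variance at most $2((1+r_k^2)/2)^k\to0$. A diagonal argument over countably many test functions finishes the proof. ∎

From now on we fix a typical sequence and argue deterministically. A failure of one of our claims would persist along some subsequence, so we may keep passing to subsequences. Put $J[g]=\Pr(g(X)\ne g(X'))$, which equals $\mathrm I[g]/n$ when $k=n$.

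Call signs $\Gamma,\Gamma'$, defined jointly with $C,C'$, *admissible* if exchanging $(C,\Gamma)$ with $(C',\Gamma')$ preserves the joint law and
$$\mathbb E[\Gamma\mid C,C']=\mathbb E[\Gamma\mid C]=:m(C).\tag{2}$$
The next lemma handles arbitrary dependence of the predictor on the target.

**Lemma 7.** *Let $(f,h)$ be typical and let $g$ be any sequence of boolean functions. Along a subsequence, $(c(X),g(X),c(X'),g(X'))$ converges in law to an admissible $(C,\Gamma,C',\Gamma')$, and*
$$J[g]\to\Pr(\Gamma\ne\Gamma'),\qquad\langle g,h\rangle\to\mathbb E[\Gamma H],\qquad\langle g,f\rangle\to\mathbb E[\Gamma\xi].$$

*Proof.* Tightness gives a limit, and this limit inherits the exchange symmetry of $(X,X')$. The three displayed limits follow, since $\|h\|_2\to1$ gives uniform integrability.

For bounded continuous $\psi$, the function $\bar\psi(c)=\mathbb E[\psi(C')\mid C=c]$ is bounded and continuous. Put $\delta(x)=\mathbb E[\psi(c(X'))\mid X=x]-\bar\psi(c(x))$. Then
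$$\|\delta\|_2^2=\mathbb E\Big[\big(\psi(c(X'))-\bar\psi(c(X))\big)\big(\psi(c(X''))-\bar\psi(c(X))\big)\Big]\to0,$$
because $C'$ and $C''$ are conditionally independent given $C$. So $\mathbb E[g(X)\psi_0(c(X))\delta(X)]\to0$ for every bounded continuous $\psi_0$. In the limit this says $\mathbb E[\Gamma\psi_0(C)(\psi(C')-\bar\psi(C))]=0$, which gives (2). ∎

**Twisting.** Replace $(f,h,g)$ by $(\chi f,\chi h,\chi g)$. This preserves $\langle g,h\rangle$ and $\langle g,f\rangle$. It replaces $J[g]$ by $1-J[g]$ and $\mathrm I[g]$ by $n-\mathrm I[g]$. The new triple of $c$-values is $\chi(X)\,(c(X),-c(X'),-c(X''))$. Since the model is symmetric under a global sign change, twisting turns an $(\alpha,\kappa)$-typical sequence into an $(\alpha,-\kappa)$-typical one. The parameter $a=\sqrt{(1-\kappa)/(1+\kappa)}$ equals $\rho$ at $\kappa=r$ and $1/\rho$ at $\kappa=-r$.

### A.2 Proof of Proposition 3

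In this subsection $\alpha=0$, so $H$ and $H'$ are standard Gaussians with correlation $\kappa$. Define
$$F(x)=\mathbb E[\operatorname{sign}(x-H')\mid H=x]=2\Phi(ax)-1=\sqrt{2/\pi}\;x\int_0^ae^{-u^2x^2/2}\,du .$$
The ratio $F(x)/x$ is strictly decreasing in $|x|$. For the thresholds $\Gamma=\operatorname{sign}(H\pm\theta)$ and $\Gamma'=\operatorname{sign}(H'\pm\theta)$, we have
$$\mathbb E[\Gamma H]=\sqrt{2/\pi}\,e^{-\theta^2/2},\qquad
\Pr(\Gamma\ne\Gamma')=\mathbb E[\Gamma F(H)]=2\int_\theta^\infty F\,d\Phi=S_a(e^{-\theta^2/2}).\tag{3}$$
We certify that thresholds are optimal by constructing a flow.

**Lemma 8.** *For each $\theta\in(0,\infty)$ there is a symmetric function $w(x,y)\in(0,1]$, defined for $x\neq y$, such that*
$$\mathbb E\big[w(x,H')\operatorname{sign}(x-H')\mid H=x\big]=x\,\frac{F(M)}{M},\qquad M=\max(|x|,\theta).\tag{4}$$
*Moreover, whenever $|x_0|<\theta$, we have $w<1$ in a neighborhood of $(x_0,x_0)$.*

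*Proof.* For $u\ge0$, define the symmetric quadratic form
$$Q_u(x,y)=\frac{x^2-2\kappa xy+y^2}{1-\kappa^2}+u^2(x-y)^2=b_ux^2+A_u(y-\kappa_ux)^2,$$
where
$$A_u=\frac1{1-\kappa^2}+u^2,\qquad\kappa_u=1-\frac1{(1+\kappa)A_u},\qquad b_u=\frac{1+\kappa_u}{1+\kappa}.$$
As $u$ grows, $b_u$ increases strictly from $1$ toward $2/(1+\kappa)$. Let $W,W'$ be independent standard Gaussians, and put
$$\zeta_u(z)=\begin{cases}b_u^{-1}\exp\big(\tfrac12(1-b_u^{-1})(z-b_u\theta^2)\big),&z<b_u\theta^2,\\1,&z\ge b_u\theta^2,\end{cases}\qquad\eta_u(z)=\mathbb E\,\zeta_u(z+W^2).$$
For $u>0$ we have $0<\eta_u\le1$, and $\eta_u(z)<1$ when $z<b_u\theta^2$. Define
$$w(x,y)=\sqrt{2/\pi}\int_0^\infty|x-y|\,e^{-u^2(x-y)^2/2}\,\eta_u(Q_u(x,y))\,du .$$
This expression equals $1$ if $\eta_u$ is replaced by $1$, so $0<w\le1$. If $|x_0|<\theta$, then $Q_u(x_0,x_0)=2x_0^2/(1+\kappa)<b_u\theta^2$ for large $u$. By continuity, $w<1$ near $(x_0,x_0)$.

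The variable $W^2+W'^2$ is exponential with mean $2$. Writing $b=b_u$ and $\Lambda=M^2-x^2$, we obtain
$$\mathbb E\,\eta_u(bx^2+W'^2)=e^{-(b-1)\Lambda/2}\int_0^{b\Lambda}\frac{e^{-z/(2b)}}{2b}\,dz+e^{-b\Lambda/2}=e^{-(b-1)\Lambda/2}.\tag{5}$$
Given $H=x$, the density of $H'$ is $e^{(x^2-Q_0(x,y))/2}/\sqrt{2\pi(1-\kappa^2)}$. The left side of (4) is therefore
$$\frac{e^{x^2/2}}{\pi\sqrt{1-\kappa^2}}\int_0^\infty\!\!\int_{\mathbb R}(x-y)\,e^{-Q_u(x,y)/2}\,\eta_u(Q_u(x,y))\,dy\,du .$$
Substitute $y=\kappa_ux+z/\sqrt{A_u}$. The part that is odd in $z$ integrates to zero, and (5) reduces the rest to
$$x\int_0^\infty\frac{\sqrt{2/\pi}\,(1-\kappa_u)}{\sqrt{A_u(1-\kappa^2)}}\;e^{-(b_u-1)M^2/2}\,du .$$
The same calculation with $\eta_u\equiv1$, carried out at the point $M$, shows that this last integral equals $F(M)/M$. ∎

**Proposition 9.** *Let $\Gamma,\Gamma'$ be admissible in the $(0,\kappa)$ model. Suppose that $\mathbb E[\Gamma H]=\sqrt{2/\pi}\,v$, where $v=e^{-\theta^2/2}$ and $\theta\in[0,\infty]$. Then $\Pr(\Gamma\ne\Gamma')\ge S_a(v)$. If equality holds, then:*

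1. *$\Gamma=\operatorname{sign}H$ almost surely on $\{|H|>\theta\}$.*
2. *$\Gamma=\Gamma'$ almost surely on $\{|H|<\theta,\ |H'|<\theta\}$.*
3. *$\mathbb E[\Gamma\xi]=0$.*

*Proof.* If $\theta=0$, then $\Gamma=\operatorname{sign}H$ and the claims follow from (3). If $\theta=\infty$, the inequality is trivial. Equality then gives $\Gamma=\Gamma'$, and so $m(C)=m(C')$ by (2). Since $(C,C')$ has a positive density, $m$ is constant and $\mathbb E[\Gamma\xi]=0$.

Now let $0<\theta<\infty$. Put $\omega=w(H,H')\operatorname{sign}(H-H')$ and $\mu=F(\theta)/\theta$. Write the right side of (4) as $\mu x-e(x)$. Then $e$ vanishes on $[-\theta,\theta]$, and elsewhere $e(x)=\mu x-F(x)$ has the strict sign of $x$. Using exchange symmetry, (2) and (4),
$$\begin{aligned}\Pr(\Gamma\ne\Gamma')&\ge\tfrac12\mathbb E[\omega(\Gamma-\Gamma')]=\mathbb E[\omega\Gamma]=\mathbb E[\omega\,m(C)]\\&=\mu\,\mathbb E[\Gamma H]-\mathbb E[\Gamma e(H)]\\&\ge\mu\sqrt{2/\pi}\,v-\mathbb E|e(H)|=2\int_\theta^\infty F\,d\Phi=S_a(v).\end{aligned}$$

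Equality in the second inequality gives claim 1. Equality in the first gives $(\Gamma-\Gamma')(H-H')\ge0$ almost surely, and $\Gamma=\Gamma'$ wherever $w(H,H')<1$. By (2), $m(C)=m(C')$ almost surely on the latter event.

By Lemma 8, each $x_0\in(-\theta,\theta)$ therefore has a neighborhood $V$ such that $m$ is almost everywhere constant on $\{\pm1\}\times V$. Hence $m$ is almost everywhere constant on $\{\pm1\}\times(-\theta,\theta)$. Together with claim 1, this shows that $m$ depends on $H$ alone, which gives claim 3.

On $\{|H|<\theta,|H'|<\theta\}$, the difference $\Gamma-\Gamma'$ has conditional mean zero given $(C,C')$. Whenever it is nonzero, it has the sign of $H-H'$. It must therefore vanish, which is claim 2. ∎

To deduce Proposition 3, let $H,H'$ be the components of $G,G'$ in the direction of $\mathbb E[\psi(G)G]$, or in any direction if this vector is zero. Put $\Gamma=\psi(G)$ and $\Gamma'=\psi(G')$, and adjoin independent signs $\xi,\xi'$. Given $H$, the variable $H'$ is independent of $G$. So $\Gamma,\Gamma'$ are admissible and Proposition 9 applies. Equality for halfspaces is (3). ∎

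### A.3 Proofs of Theorems 2 and 4

Here $k=n$, $\alpha=0$ and $\|h\|_1\to\sqrt{2/\pi}$.

*Proof of Theorem 2.* Let $(s,v)$ be a limit point of $(\mathrm I[g]/n,\operatorname{adv}(g))$ for some sequence of predictors. Negating $g$ if necessary, assume $v\ge0$. Lemma 7 and Proposition 9 give $s\ge S_\rho(v)$. After twisting, they give $1-s\ge S_{1/\rho}(v)$. So every limit point lies in $\mathcal R_\rho$.

Conversely, (3) and its twisted version show that $g_{-\theta}$ and $g_\theta$ attain the two bounds at $v=e^{-\theta^2/2}$. For $u\in[-1,1]$, consider the predictor that equals $g_\theta$ where $t<u$ and $g_{-\theta}$ elsewhere. By typicality, it attains the convex combination of these two points with weight $(1+u)/2$ on $g_\theta$. Negation gives the points with $v<0$. Thus every point of $\mathcal R_\rho$ is a limit, and Hausdorff convergence follows by compactness. ∎

*Proof of Theorem 4.* The predictor $g$ maximizes $\frac12\|h\|_1\operatorname{adv}(g)+\ell\,\mathrm I[g]/n$. By Theorem 2, each of its limit points $(s,v)$ maximizes $v/\sqrt{2\pi}+\ell s$ over $\mathcal R_\rho$. Hence $v\ge0$ and $s=1-S_{1/\rho}(v)$. Along this boundary, writing $v=e^{-\vartheta^2/2}$, the derivative of the objective in $v$ is
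$$\frac1{\sqrt{2\pi}}-\frac{2\ell}\pi\int_0^{1/\rho}v^{u^2}du=\frac1{\sqrt{2\pi}}\left(1-2\ell\,\frac{2\Phi(\vartheta/\rho)-1}{\vartheta}\right).$$
This is strictly decreasing in $v$ and positive near $v=0$. It is negative at $v=1$ exactly when $\ell>\rho\sqrt{\pi/8}$. The unique maximizer is therefore $\vartheta=\theta$. Together with typicality, this proves claim 1.

The twisted limit of $g$ attains equality in Proposition 9. Claims 1 and 2 of that proposition, applied to $\chi g$, are claims 2 and 3 of the theorem. ∎

### A.4 Proof of Theorem 1

Since $\Psi$ may be discontinuous, we need competitors whose sensitivity is exactly that of $g$.

**Lemma 10.** *Let $n$ be sufficiently large, and suppose that $\mathrm I[g_{\rm lo}]+1\le\mathrm I[g]\le\mathrm I[g_{\rm hi}]-1$. Then some boolean $\tilde g$ satisfies $\mathrm I[\tilde g]=\mathrm I[g]$ and*
$$\operatorname{dist}(\tilde g,g_{\rm lo})\le\operatorname{dist}(g_{\rm lo},g_{\rm hi})+(n+1)^22^{-n}.$$

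*Proof.* Let $N(g)=2^{n-1}\mathrm I[g]$ be the number of edges across which $g$ changes sign. Changing one value of $g$ changes $N$ by an integer of absolute value at most $n$ that is congruent to $n$ modulo $2$. In particular, $N$ is always even when $n$ is even.

Choose $z_0,\dots,z_n$ at pairwise distance at least $3$. Overwrite $g_{\rm lo}$ and $g_{\rm hi}$ identically on the unit balls around these points, so that $z_j$ disagrees with exactly $j$ of its neighbors. This changes each value of $N$ by at most $n(n+1)^2<2^{n-1}$, so the two values remain on opposite sides of $N(g)$.

Pass from the first function to the second by changing, one at a time, the values at which they differ. Two consecutive functions have values of $N$ weakly on opposite sides of $N(g)$, and both are within $n$ of it. For one of them, say $g_1$, we have $N(g)-N(g_1)\equiv n\pmod 2$. Indeed, all values of $N$ are even for even $n$, and consecutive values alternate in parity for odd $n$. So $N(g)-N(g_1)=n-2j$ for some $0\le j\le n$. Flipping $g_1$ at $z_j$ gives $\tilde g$. ∎

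An efficient $g$ maximizes $\langle g,h\rangle$ at its sensitivity, and twisting preserves this property. For such $g$, whenever Lemma 10 applies, Cauchy–Schwarz gives
$$\langle g,h\rangle\ge\langle g_{\rm lo},h\rangle-2\sqrt{\operatorname{dist}(g_{\rm lo},g_{\rm hi})}-o(1).\tag{6}$$
For the rest of the proof, $g$ is a sequence of efficient predictors with a limit as in Lemma 7.

**Part (a).** Here $\alpha=0$, and we must show that $\langle g,f\rangle\to0$. Comparing $g$ with $-g$ shows that $\mathbb E[\Gamma H]\ge0$. Write $\mathbb E[\Gamma H]=\sqrt{2/\pi}\,v$ with $v=e^{-\theta^2/2}$. If $\theta=0$, then $\Gamma=\operatorname{sign}H$ and we are done. So assume $\theta>0$.

Put $v_\tau=e^{-\tau^2/2}$. By (3) and twisting, $\langle g_\tau,h\rangle\to\sqrt{2/\pi}\,v_\tau$ and
$$\mathrm I[g_\tau]=\begin{cases}k\,(S_\rho(v_\tau)+o(1)),&\tau\le0,\\ k\,(1-S_{1/\rho}(v_\tau)+o(1))+(n-k)\Pr(-\tau\le h(X)<\tau),&\tau>0.\end{cases}\tag{7}$$
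In particular, $\mathrm I[g_\tau]-\mathrm I[g_{\tau'}]\to\infty$ whenever $\tau>\tau'$.

Pass to a subsequence on which, for each rational $\tau$, the inequality $\mathrm I[g_\tau]\le\mathrm I[g]$ eventually holds or eventually fails. Then there is $\tau_*\in[-\infty,\infty]$ such that $\mathrm I[g]-\mathrm I[g_\tau]$ tends to $+\infty$ for $\tau<\tau_*$ and to $-\infty$ for $\tau>\tau_*$. If $\tau_*$ is finite, apply (6) to $g_{\tau_*-\varepsilon}$ and $g_{\tau_*+\varepsilon}$, and let $\varepsilon\to0$. This gives $v\ge v_{\tau_*}$, which holds trivially if $\tau_*$ is infinite. Thus $0<\theta\le|\tau_*|$.

*Case $\tau_*<0$.* Since $J[g]\le\mathrm I[g]/k$, (7) gives $\lim J[g]\le S_\rho(v_{\tau_*})\le S_\rho(v)$. Equality therefore holds in Proposition 9, and $\langle g,f\rangle\to0$.

*Case $\tau_*>0$.* Now (7) and $\theta\le\tau_*$ give
$$\liminf \mathrm I[g]/n\ge\beta\,(1-S_{1/\rho}(v))+(1-\beta)(2\Phi(\theta)-1).\tag{8}$$
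Proposition 9, applied after twisting, gives
$$\lim J[g]\le1-S_{1/\rho}(v),\quad\text{with equality only if }\langle g,f\rangle\to0.\tag{9}$$
If $\beta=1$, then (8) forces equality in (9).

If $\beta<1$, choose an irrelevant bit $i$ uniformly, and let $\mathcal A$ be the event that $g(X)=g(X^{\oplus i})$. We may assume that $\Pr(\mathcal A)$ converges. We claim that
$$\lim\,(1-\Pr(\mathcal A))\le2\Phi(\theta)-1,\quad\text{with equality only if }\langle g,f\rangle\to0.\tag{10}$$
Flipping bit $i$ preserves $f$ and $h$, so $\langle g,f\rangle=\mathbb E[gf;\mathcal A]$ and $\langle g,h\rangle=\mathbb E[gh;\mathcal A]$. The first identity proves (10) when $\theta=\infty$.

For finite $\theta$, let $\mathcal B=\{|h(X)|>\theta\}$. Then $\mathbb E[|h|;\mathcal A]\ge\langle g,h\rangle=\mathbb E[|h|;\mathcal B]+o(1)$, and so
$$0\le\mathbb E\big[\big||h|-\theta\big|;\mathcal A\triangle\mathcal B\big]=\mathbb E\big[(|h|-\theta)(1_{\mathcal B}-1_{\mathcal A})\big]\le\theta\,(\Pr(\mathcal A)-\Pr(\mathcal B))+o(1).$$
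This proves the inequality in (10). If equality holds, then $\Pr(\mathcal A\triangle\mathcal B)\to0$, because $H$ has no atoms. Consequently $\mathbb E[gh;\mathcal B]=\mathbb E[|h|;\mathcal B]+o(1)$, so $g=\operatorname{sign}h$ on $\mathcal B$ outside a set of vanishing measure. Therefore $\langle g,f\rangle\to\mathbb E[\xi\operatorname{sign}H;|H|>\theta]=0$, which completes (10).

Finally,
$$\mathrm I[g]/n=\tfrac kn J[g]+\big(1-\tfrac kn\big)(1-\Pr(\mathcal A)).$$
Since $\beta<1$, (8) and (9) force equality in (10). This proves (a).

**Part (b).** By typicality,
$$\operatorname{dist}(f,f_N^*)\to\Pr(\xi H<0)=\Phi\big(-(\alpha^{-2}-1)^{-1/2}\big),$$
which is the limit of the stated formula. The predictor $f_N^*$ is efficient. It remains to prove that every efficient limit satisfies
$$\mathbb E[\Gamma\xi]\le\mathbb E[\xi\operatorname{sign}H].\tag{11}$$
This follows from (a) if $\alpha=0$, and it is trivial if $\alpha=1$.

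Let $0<\alpha<1$. Then $\kappa=0$, so $C$ and $C'$ are independent, and $H$ has a positive symmetric density. Moreover, $\mathbb E[\xi\mid H]=\tanh(\alpha H/(1-\alpha^2))$ has the sign of $H$. So (11) follows once we show that $m(C)$ is a function of $H$ alone.

Twisting preserves this model, so we may assume that $s=\lim\mathrm I[g]/n\le1/2$. By (2) and Jensen's inequality,
$$\tfrac12\mathbb E|m(C)-m(C')|\le s.\tag{12}$$
If $s=0$, then $m$ is constant. If $s=1/2$, note that $\mathrm I[g_{\pm\varepsilon}]/n\to\frac12\big(1\pm\Pr(|H|<\varepsilon)^2\big)$. Applying (6) to this pair and letting $\varepsilon\to0$ gives $\mathbb E[\Gamma H]\ge\mathbb E|H|$. Hence $\Gamma=\operatorname{sign}H$.

Suppose finally that $0<s<1/2$. For nondecreasing $\psi:\mathbb R\to[-1,1]$, put $g^\psi=\operatorname{sign}(\psi(h)-t)$. Typicality gives
$$\mathrm I[g^\psi]/n\to V(\psi):=\tfrac12\mathbb E|\psi(H)-\psi(H')|,\qquad\langle g^\psi,h\rangle\to\mathbb E[H\psi(H)],$$
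and also $\operatorname{dist}(g^{\psi_1},g^{\psi_2})\to\frac12\mathbb E|\psi_1(H)-\psi_2(H)|$. On nondecreasing functions, $V(\psi)=\mathbb E[\psi(H)\operatorname{sign}(H-H')]$ is linear in $\psi$, and $V(\operatorname{sign})=1/2$.

Let $m^*$ be a nondecreasing function such that $m^*(H)$ has the same law as $m(C)$. By independence and (12), $V(m^*)\le s$. So some convex combination $\psi$ of $m^*$ and $\operatorname{sign}$ has $V(\psi)=s$. Apply (6) to the predictors built from $(1-\varepsilon)\psi$ and $(1-\varepsilon)\psi+\varepsilon\operatorname{sign}$, and let $\varepsilon\to0$. This gives
$$\mathbb E[H\,m(C)]\ge\mathbb E[H\psi(H)]\ge\mathbb E[H\,m^*(H)].\tag{13}$$

We finish with the Hardy–Littlewood rearrangement argument. For each $u$, the event $\{m^*(H)>u\}$ is an upper tail of $H$ with the same probability as $\{m(C)>u\}$. Hence
$$\mathbb E[H;\,m(C)>u]\le\mathbb E[H;\,m^*(H)>u],$$
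with equality only if the two events agree almost surely. Integrating over $u\in[-1,1]$ and comparing with (13), we find that they agree for almost every $u$. Thus $m(C)=m^*(H)$ almost surely, which proves (11). ∎

### A.5 Proof of Proposition 5

Since $\mathrm{NS}_p[g]=\frac12-\frac12\langle g,T_\rho g\rangle$ and $\operatorname{err}_f(f)=\mathrm{NS}_p[f]$, expanding $\Delta$ gives
$$\operatorname{err}_f(g)-\tfrac12\mathrm{NS}_p[g]=\operatorname{err}_f(f)-\tfrac12\mathrm{NS}_p[f]+\Delta(f,g).$$
The eigenvalues $\rho^j$ of $T_\rho$ are positive, so $\Delta(f,g)>0$ unless $g=f$. This proves (a).

By the same identity, $f$ minimizes $\operatorname{err}_f+R$ exactly when $E(f)-E(g)\le\Delta(f,g)$ for all $g$. Since $\Delta$ is symmetric, this gives the equivalence in (b). If $f$ and $g$ differ at a single input, then $\Delta(f,g)=2^{-n}(1-p)^n$. Passing from any $f$ to any $g$ one input at a time gives the final bound. ∎
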